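# Sharp Bounds for Incremental Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression describes a string by repeatedly extracting a shortest feature. For a string of length $n$, the best general bound so far places the outcome of $k$ steps within $O(k\log n)$ bits of the Kolmogorov complexity. We improve this to $O(k+\min\{k\log\log n,\log n\})$ and prove that $\Omega(k)-O(1)$ bits are always lost. The worst-case loss of one step is shown to be $(1+o(1))\log\log n$, and the worst-case length of a shortest descriptive map to be $(2+o(1))\log\log n$. Both were previously bounded by $O(\log n)$. All results, including the two leading constants, hold on every optimal prefix machine.

**Keywords:** Incremental compression · Kolmogorov complexity · Shortest features · Descriptive maps · Universal search

## 1 Introduction

Inductive inference depends on finding short descriptions of data. Universal search [1] looks for a whole description at once, at a cost exponential in its length. Building the description from small pieces is an attractive alternative, provided that the pieces add up to little more than the optimum and that each is easy to extract.

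Franz [2] formalized this approach. A step replaces a string $x$ by a shortest *feature* $f^*$ and a parameter string $p$, which is computed from $x$ by a *descriptive map*. The next step works on $p$. The central statement of [2], its Theorem 4, is that the process reaches the empty string with feature lengths summing to $K(x)+O(1)$. Franz, Antonenko and Soletskyi [3] later reported mistakes in [2] and gave a corrected theory. For $n=l(x)$, their Theorems 3.4 and 3.6 give

$$K(x)=\sum_{i=1}^k l(f_i^*)+K(p_k)+O(k\log n),\tag{1.1}$$

where $p_k$ is the string left after $k$ steps. They bound the descriptive maps by $O(\log n)$, and obtain constant bounds on features and maps for well-compressible strings. To our knowledge, (1.1) is the best result for arbitrary strings.

Our main result, Theorem 3, replaces the error term of (1.1) by the two-sided estimate

$$\delta k-O(1)\ \le\ \sum_{i=1}^k l(f_i^*)+K(p_k)-K(x)\ \le\ O(k)+(1+o(1))\min\{k\log\log n,\ \log n\},$$

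with a constant $\delta>0$. For $k=1$ the upper bound is attained by infinitely many strings, leading constant included. For $k\ge\log n$ the two sides have the same order for every string. We also show that the statement of [2], with any fixed constant, holds for only finitely many strings. Finally, the bound on descriptive maps drops from logarithmic to $(2+o(1))\log\log n$, which is again optimal.

The proof of optimality uses Muchnik's game method, as applied to complexity lower bounds in [4]. Its strategy of moving into ever more heavily loaded intervals is borrowed from the lower bound of Azar, Naor and Rom [5] for online load balancing.

## 2 Preliminaries

Strings are binary and are identified with natural numbers. The length of $x$ is $l(x)$, and $\epsilon$ is the empty string. We fix a partial computable function $U$ and write $f(p)=U(f,p)$. For each $p$, the programs $f$ with $f(p)$ defined form a prefix-free set. Put
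$$K(x|p)=\min\{l(f):f(p)=x\},\qquad K(x)=K(x|\epsilon).$$
We assume only that $U$ is optimal, i.e. that it minimizes $K(x|p)$ up to an additive constant among such functions. Constants may depend on $U$. Plain complexity is denoted by $C$, and $I(x:y)=K(y)-K(y|x)$.

Logarithms are binary, and in error terms $\log t$ stands for $\log\max\{t,2\}$. Fix a computable nondecreasing integer function $\lambda(t)=\log t+2\log\log t+O(1)$ with $\sum_{t\ge0}2^{-\lambda(t)}\le1$, and let
$$\Lambda(t)=\log\log t+2\log\log\log t .$$
If $d=O(\log t)$, then $\lambda(d)\le\Lambda(t)+O(1)$.

Besides the usual subadditivity and triangle inequalities, we use three standard facts [6].

- *Coding theorem.* If $w(x|z)\ge0$ is lower semicomputable and $\sum_xw(x|z)$ is bounded uniformly in $z$, then $K(x|z)\le-\log w(x|z)+O(1)$.
- *Symmetry of information.* $K(x,p)=K(x)+K(p|x,K(x))+O(1)$.
- *Length bounds.* $C(x)-O(1)\le K(x)\le l(x)+K(l(x))+O(1)$, and $K(t)\le\lambda(t)+O(1)$ for numbers $t$.

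The *mass* of a set $S$ of strings is $\mu(S)=\sum_{x\in S}2^{-l(x)}$. The strings of any one length have mass 1.

## 3 An Example

Even a random string can have features. Let $x$ be any string whose length $m$ is a positive multiple of $2^{j+1}$. Read its first $j$ bits as a number $a<2^j$. Let $p$ consist of the next $m-j-a$ bits, and let $u$ consist of the last $a$ bits.

Given $j$ and $p$, we recover $m$ by rounding $l(p)$ up to a multiple of $2^{j+1}$. This reveals $a$, and with it both the first $j$ bits of $x$ and the length of $u$. A program $f$ containing $j$ and $u$ therefore computes $x$ from $p$, with
$$l(f)+l(p)\le m-j+K(j)+O(1).$$
For large $j$ this is less than $m$.

The saving comes from storing information in the *length* of $p$. Each length can serve only a limited mass of strings in this way, so strings compete for the lengths just below their own. The doubly logarithmic bounds below come from analysing this competition.

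## 4 Definitions

The first definition is that of [2, 3].

**Definition 1 (Features and descriptive maps).** A pair $(f,p)$ *compresses* $x$ if $f(p)=x$ and $l(f)+l(p)<l(x)$. In that case $f$ is a *feature* of $x$. A *descriptive map* of $x$ given $f$ is a program $f'$ such that $(f,f'(x))$ compresses $x$. We write $f^*$ for a shortest feature, and $f'^*$ for a shortest descriptive map given $f^*$.

**Definition 2 (Runs and their loss).** A *run* of $k$ steps on $x$ is a sequence $p_0=x,p_1,\dots,p_k$ with $p_i=f_i'^*(p_{i-1})$. Here $f_i^*$ is a shortest feature of $p_{i-1}$ and $f_i'^*$ is a shortest descriptive map given $f_i^*$, with ties broken arbitrarily. The run is *complete* if $p_k$ has no feature. Its *loss* is
$$\Delta=\sum_{i=1}^k l(f_i^*)+K(p_k)-K(x).$$

**Definition 3 (Admissible lengths).** A number $h$ is *admissible* for $x$ if some pair $(f,p)$ with $l(p)=h$ compresses $x$. If $x$ has a feature, $H(x)$ denotes its largest admissible number.

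Admissibility is computably enumerable. A compressing pair satisfies $2^{-l(x)}\le2^{-l(f)-h-1}$. Summing over $f$ by Kraft's inequality, and then over the $2^h$ choices of $p$, gives
$$\mu\{x: h\text{ is admissible for }x\}\le\tfrac12\qquad\text{for every }h.\tag{4.1}$$

## 5 The Loss of a Single Compression Step

The proofs of this and the following sections are collected in the appendix. The first lemma reduces questions about parameters to questions about their lengths. It is in the spirit of Levin's identity $C(x)=K(x|C(x))+O(1)$ (see [4]).

**Lemma 1.** *There is a positive integer $c_1$ such that for all $x$ and $h$:*

1. *If $f(p)=x$ and $l(p)=h$, then $K(x|h)\le l(f)+h+O(1)$.*
2. *Some $p$ of length $h$ satisfies $K(x|p)\le\max\{K(x|h)-h,0\}+c_1$. In particular, $h$ is admissible for $x$ if both $h$ and $K(x|h)$ are less than $l(x)-c_1$.*

Fix a sufficiently large constant $c_0\ge c_1$. A feature is *short* if its length is at most $c_0$, and *long* otherwise. Parts 1 and 2 of the next lemma follow the treatment of universal features in [3].

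**Lemma 2.** *Let $m=l(x)$. In parts 2–4, let $(f^*,p)$ compress $x$, where $f^*$ is a shortest feature, and put $\ell=l(f^*)$ and $h=l(p)$.*

1. *If $x$ has no short feature, then $C(x)\ge m-c_0$, and hence $K(x)\ge m-O(1)$.*
2. *If $f^*$ is short, then $l(f'^*)=O(1)$.*
3. *We have $m-\ell-O(1)\le H(x)<m-\ell$. If $f^*$ is long, then also $h=m-\ell-O(1)$.*
4. *If $f^*$ is long, then $K(f^*,p|x,h)=O(1)$. In every case $x$ has only $O(1)$ shortest features.*

The last assertion improves the polynomial bound of [3, Theorem 3.2].

The main tool for the upper bounds concerns a string whose shortest feature is long. It says that an enumerable set containing such a string must be dense on a long interval of lengths.

**Lemma 3 (Density).** *Let $(Y_e)$ be a uniformly enumerable family of sets of strings, and let $(\alpha_e)$ be a computable family of positive rationals with $\sum_e\alpha_e\le1$. There is a constant $b$ with the following property. Suppose that $x\in Y_e$ has length $m$, that $2^{-m}\le2^{-b}\alpha_e$, and that $x$ has a long shortest feature of length $\ell$. Then some finite interval of natural numbers $J\supseteq[m-\ell+c_1+1,\,m]$ satisfies*
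$$\mu\{y\in Y_e:l(y)\in J\}\ge2^{-b}\alpha_e|J|.\tag{5.1}$$

**Theorem 1 (Loss of one step).** *Let $f^*$ be a shortest feature of $x$ and let $p=f'^*(x)$. Then*
$$-O(1)\le l(f^*)+K(p)-K(x)\le\Lambda(K(x))+O(1).\tag{5.2}$$
*If $f^*$ is short, the upper bound is $O(1)$.*

No choice of machine, and no rule for breaking ties, removes the doubly logarithmic term.

**Theorem 2 (Optimality).** *There are infinitely many strings $x$ that have features and for which, with $n=l(x)$, every compressing pair $(f^*,p)$ with $f^*$ shortest satisfies*
$$K(p|x)\ge2\log\log n-2\log\log\log n-O(1),\tag{5.3}$$
$$l(f^*)+K(p)-K(x)\ge\log\log n-4\log\log\log n-O(1).\tag{5.4}$$

Thus the loss of one step, divided by $\log\log l(x)$, has upper limit exactly 1 as $l(x)\to\infty$.

## 6 Feature Bases

We now turn to whole runs.

**Theorem 3 (Loss of a feature basis).** *There is a constant $\delta>0$ such that every run of $k$ steps on a string of length $n$ satisfies*
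$$\delta k-O(1)\ \le\ \Delta\ \le\ O(k)+\min\{k'\Lambda(n),\ K(l(p_k))\},\tag{6.1}$$
*where $k'\le k$ is the number of long features in the run. The lower bound holds for any programs $f_i$ with $f_i(p_i)=p_{i-1}$, whether or not they are features.*

Since $K(l(p_k))\le\lambda(n)+O(1)$, this gives the estimate of the introduction. The logarithm that (1.1) charges at every step is paid at most once. On the other hand, a positive cost per step cannot be avoided by any way of choosing the pieces.

**Corollary 1.**

1. *If $k\ge\log n$, or if $p_k=\epsilon$, then $\delta k-O(1)\le\Delta\le O(k)$.*
2. *For infinitely many strings with features, every run with $k\ge1$ has $\Delta\ge\delta k+\log\log n-4\log\log\log n-O(1)$.*
3. *For every large $n$ there is a string of length $n$ on which every complete run has $k=\Omega(\log n)$ and $\Delta=\Theta(k)$.*

**Corollary 2.** *For each constant $c$, only finitely many strings $x$ have a run with $p_k=\epsilon$ and $\sum_il(f_i^*)\le K(x)+c$.*

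So in the setting of [2, Theorem 4], where the run ends in $\epsilon$, the true error term is $\Theta(k)$ up to an additive constant.

The bound $I(f_i^*:f_j^*)=O(|i-j|\log n)$ of [3, Theorem 3.5] also improves. It becomes independent of the distance between the two steps.

**Theorem 4 (Uniform orthogonality).** *In every run on a string of length $n$, we have $I(f_i^*:f_j^*)=O(\log n)$ for all $i\ne j$. The bound is $O(1)$ unless both features are long. Moreover, for every set $S$ of indices of long features,*
$$K\big((f_i^*)_{i\in S}\big)\ge\sum_{i\in S}l(f_i^*)-O(\log n).\tag{6.2}$$

## 7 Efficiency of the Search for Descriptive Maps

The efficiency estimate of [2] rests on its Theorem 6, which bounds $l(f'^*)$ by $2\log K(x)+4\log\log K(x)+O(1)$. The correct order is exponentially smaller, and the bound needs only the length of the feature.

**Theorem 5 (Length of descriptive maps).** *For every string $x$ with a shortest feature $f^*$,*
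$$l(f'^*)\le2\Lambda(l(f^*))+O(1)\le2\log\log K(x)+4\log\log\log K(x)+O(1).\tag{7.1}$$

The coefficient 2 is optimal by (5.3), because $l(f'^*)\ge K(p|x)$ for $p=f'^*(x)$.

As in [2], let us measure the effort of a step by the number of pairs of programs no longer than $f^*$ and $f'^*$, respectively. With $\ell_i=l(f_i^*)$, the total for a run is
$$O\Big(\sum_{i=1}^k2^{\ell_i}(\log\ell_i)^2(\log\log\ell_i)^4\Big).\tag{7.2}$$
The corresponding expression in [2] is $O\big(n^2(\log n)^4\sum_i2^{\ell_i}\big)$. In (7.2) the length of the data no longer appears.

## 8 Discussion

The loss of incremental compression has two sources. Composing programs costs a constant amount per step. A long shortest feature, which occurs only when the current string is nearly incompressible, can cost a further $\log\log n$ bits. From the first such feature onwards, the run loses at most about $\log n$ bits in total.

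Two questions remain. For $1\ll k\ll\log n$, the two sides of (6.1) can differ by a factor of up to $O(\log\log n)$, and we have not decided whether the worst-case losses of many long steps can accumulate. Also, (7.2) counts candidates and does not bound their running times. A version for time-bounded complexity, asked for in [2], would need further ideas.

## A Proofs

*Proof (Lemma 1).*

1. Put
$$w(x|h)=\sum\{2^{-l(f)-h}:\ l(p)=h,\ f(p)=x\},\tag{A.1}$$
with one term for each pair $(f,p)$. Kraft's inequality gives $\sum_xw(x|h)\le1$, and the coding theorem applies.

2. Call two strings comparable if one is a prefix of the other. Let $w'(x|p)$ be the sum of $2^{-\max\{l(q)-l(p),0\}}$ over all $q$ comparable with $p$ such that $q(l(p))=x$. If some prefix of $p$ halts on input $l(p)$, it is the only comparable program that does. Otherwise all such programs extend $p$, and Kraft's inequality applies to their suffixes. In both cases $\sum_xw'(x|p)\le1$.

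   Take a shortest $q$ with $q(h)=x$ and a string $p$ of length $h$ comparable with it. The coding theorem gives the stated bound. That bound can be written as $K(x|p)+h\le\max\{K(x|h),h\}+c_1$, which gives the last assertion. □

*Proof (Lemma 2).*

1. Let $V$ be the machine defining $C$. Choose $c_0\ge c_1$ so that $K(V(q)|q)\le c_0$ whenever $V(q)$ is defined. If $C(x)<m-c_0$, a shortest plain description of $x$ is the parameter of a short feature.

2. Given $x$ and $f^*$, run $f^*$ in parallel on all $q$ with $l(q)<m-\ell$ until one yields $x$. Since $\ell\le c_0$, this $q$ satisfies $K(q|x)=O(1)$. A shortest program for $q$ given $x$ is a descriptive map.

3. An admissible number $z$ comes with a feature shorter than $m-z$. Hence $h\le H(x)<m-\ell$.

   Let $f^*$ be long. For every $e$, Lemma 1(1) gives $K(x|h+e)\le\ell+h+\lambda(e)+O(1)$. By Lemma 1(2), some $q$ of length $h+e$ has
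   $$K(x|q)\le\max\{\ell-e+\lambda(e)+O(1),\,0\}+c_1 .$$
   Since $\ell>c_1$, this is less than $\ell$ for a suitable constant $e$. If $\ell+h+e\le m$, we would obtain a shorter feature. Therefore $h>m-\ell-e$.

   Let $f^*$ be short, and put $g=m-h$ and $z=m-c_1-1$. If $g$ exceeds a suitable constant, then $z\ge0$ and
   $$K(x|z)\le K(x|h)+\lambda(g)+O(1)\le m-g+\lambda(g)+O(1)<m-c_1,$$
   so $z$ is admissible. Otherwise $h\ge m-O(1)$. Either way $H(x)\ge m-O(1)$.

4. Let $f^*$ be long. Then $K(x|h)\ge\ell+h-c_1$, since otherwise Lemma 1(2) would give a shorter feature. Suppose that $\nu$ pairs $(f,q)$ with $l(f)=\ell$ and $l(q)=h$ satisfy $f(q)=x$. By (A.1), $K(x|h)\le\ell+h-\log\nu+O(1)$, so $\nu=O(1)$. By part 3, $\ell$ is determined by $x$, $h$ and $O(1)$ bits, and these pairs can then be enumerated. Thus $K(f^*,p|x,h)=O(1)$.

   Part 3 leaves only $O(1)$ possible values of $h$, so $x$ has $O(1)$ shortest features. If the shortest features are short, this count is immediate. □

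*Proof (Lemma 3).* For every $b\ge0$ and every $e$, run the following process with $\beta=2^{-b}\alpha_e$. There is one bin for each integer, negative integers included. A bin is *full* once its contents have mass at least $\beta$. Enumerate $Y_e$ without repetition, ignoring strings with $2^{-l(y)}>\beta$. Put each remaining $y$ into the non-full bin of largest index $z\le l(y)-c_1-1$. Every bin always has mass less than $2\beta$.

For $z\ge0$, let $w(y|z)$ be the sum of $2^{b-\lambda(b)-l(y)}$ over the pairs $(b,e)$ whose process puts $y$ into bin $z$. This function is lower semicomputable, and
$$\sum_yw(y|z)\le\sum_{b,e}2\cdot2^{-\lambda(b)}\alpha_e\le2 .$$
Each such placement therefore gives $K(y|z)\le l(y)-b+\lambda(b)+O(1)$, with a constant independent of $b$ and $e$. Fix $b$ so large that this bound is less than $l(y)-c_1$. By Lemma 1(2), the index of the bin receiving $y$ is then either negative or admissible for $y$.

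Now let $x$ and $e$ be as in the statement. By Lemma 2(3), $x$ goes into a bin of index less than $m-\ell$. So when $x$ arrives, all bins in the nonempty interval $[m-\ell,\,m-c_1-1]$ are full. Let $[u,v]$ be the maximal interval of full bins containing them at that moment. It is finite, since only finitely many strings have been placed.

Bin $v+1$ has never been full, so every string $y$ in the bins $[u,v]$ satisfies $u\le l(y)-c_1-1\le v$. These strings have total mass at least $\beta(v-u+1)$. The nonnegative part of $[u+c_1+1,\,v+c_1+1]$ is the required interval $J$. □

*Proof (Theorem 1).* The lower bound follows from $K(x)\le K(p)+K(x|p)+O(1)$. If $f^*$ is short, Lemma 2(2) gives $K(p)\le K(x)+O(1)$, as required.

Let $f^*$ be long, and use the notation $m,\ell,h$ of Lemma 2. We may assume that $m$ is large. Apply Lemma 3 to
$$Y_d=\{y:K(y)\le l(y)+d\},\qquad\alpha_d=2^{-\lambda(d)}\qquad(d\ge0),$$
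and let $b$ be its constant. Summing a geometric series for each $y$ gives
$$\sum_d2^{-d}\mu(Y_d)\le2\sum_y2^{-K(y)}\le2.\tag{A.2}$$

Let $F_d$ be the union of all finite intervals of natural numbers that satisfy (5.1) for $Y_d$. The sets $F_d$ are uniformly enumerable. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. As in the proof of the Hardy–Littlewood maximal inequality, this yields
$$|F_d|\le2^{b+1+\lambda(d)}\mu(Y_d).\tag{A.3}$$
By (A.2) and (A.3), the function $w(z)=\sum_{d:\,z\in F_d}2^{-d-\lambda(d)}$ has a finite sum. Hence $K(z)\le d+\lambda(d)+O(1)$ for all $z\in F_d$.

Take $d=\max\{K(x)-m,0\}$. Then $x\in Y_d$ and $d=O(\log m)$, so $2^{-m}\le2^{-b}\alpha_d$. Lemma 3 gives
$$[m-\ell+c_1+1,\,m]\subseteq F_d.\tag{A.4}$$
By Lemma 2(3), $h$ is within $O(1)$ of the left endpoint, so $K(h)\le d+\lambda(d)+O(1)$. Consequently
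$$\ell+K(p)\le\ell+h+K(h)+O(1)\le m+d+\lambda(d)+O(1).$$
By Lemma 2(1), $m+d=\max\{m,K(x)\}\le K(x)+O(1)$. Also $\lambda(d)\le\Lambda(m)+O(1)\le\Lambda(K(x))+O(1)$. This proves (5.2). □

*Proof (Theorem 2).* We construct strings for which $K(H(x)|x)$ is large. For every $b\ge1$ and every power of two $R$, we define a computable procedure that observes $U$. Put
$$Q=2^{b+3}R,\qquad N=Q^{16Q},\qquad\eta=\frac1{8Q}.$$

*The potential.* Let $A_t(x)$ be the set of numbers found to be admissible for $x$ by time $t$ of a fixed enumeration. Only finitely many pairs $(x,z)$ are found by any given time. Let $L_t(x)$ consist of those $z\in A_t(x)$ for which $K(z|x)<2\log R$ has also been verified by time $t$. Then $|L_t(x)|<R^2$. Define
$$a_t(z)=\mu\{x:z\in A_t(x)\},\qquad s_t(z)=R^{-2}\,2^{-z}\sum_{l(x)=z}|L_t(x)|.$$
Both functions are computable and nondecreasing in $t$. Let $\varphi_t(J)$ be the average of $a_t+s_t$ over an interval $J$. By (4.1),
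$$0\le\varphi_t(J)\le\tfrac32.\tag{A.5}$$

*Rounds.* The procedure attempts $13Q$ rounds, starting with $J=[N,2N)$. During a round it may *offer* numbers to strings, after which those numbers are *used*.

A round starts at a time $t$ with an interval $J$ of unused numbers. Put $v=\varphi_t(J)$, and divide $J$ into $Q$ consecutive blocks of size $W=|J|/Q$. The round ends by selecting, at some time $t'\ge t$, a block $B$ of unused numbers with $\varphi_{t'}(B)\ge v+\eta$. The next round starts with $B$ at time $t'$. In every round, $W$ is a power of $Q$ and $W\ge Q$.

If some block already has $\varphi_t(B)\ge v+\eta$, it is selected at once. Otherwise every block has a positive *deficit* $v+\eta-\varphi_t(B)$, and the deficits sum to $Q\eta=1/8$. At most $Q/8$ blocks have deficit greater than $1/Q$.

Call $x$ *free* if $A_t(x)\cap J=\varnothing$, where $t$ is the starting time of the round. By (4.1), the strings that are not free have mass at most $QW/2$. The strings with lengths in a given block have mass $W$. So there are at most $2Q/3$ blocks for which the free strings among them have mass less than $W/4$.

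Exclude these two kinds of blocks, and also the first $Q/8+1$ blocks. Since $Q\ge16$, we have excluded at most $11Q/12+1<Q$ blocks. Let $T$ be the first remaining block. Divide the first $Q/8$ blocks, from left to right, into zones $Z_1,\dots,Z_R$ of $2^b$ blocks each. For $i=1,\dots,R$, the procedure makes the following move.

1. Match the numbers $z\in Z_i$ bijectively with the pairs $(m,\sigma)\in T\times\{0,1\}^b$. Offer $z$ to all strings of length $m$ that begin with $\sigma$. These strings have mass $2^{-b}$.
2. Wait for a later time $t_i$ at which every $x$ with $l(x)\in T$ has some $z_i(x)\in L_{t_i}(x)$ with $z_i(x)\ge\min Z_i$.
3. If a block $B$ to the right of $Z_i$ has $\varphi_{t_i}(B)\ge v+\eta$, select it and end the round. Such a block is unused.

*If all its waits terminate, a round ends.* Suppose that move $i$ does not end the round. Then the potential of each block to the right of $Z_i$ has grown by less than its deficit. Hence
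$$\sum_{z\in J,\ z>\max Z_i}\big(a_{t_i}(z)-a_t(z)\big)<W/8.\tag{A.6}$$
For $l(x)\in T$ we have $\min Z_i\le z_i(x)<l(x)$, so $z_i(x)\in J$. A free string $x$ with $z_i(x)>\max Z_i$ contributes at least $2^{-l(x)}$ to (A.6). By the choice of $T$, the free strings with $l(x)\in T$ and $z_i(x)\in Z_i$ therefore have mass at least $W/8$. For these strings, $z_i(x)\notin L_t(x)$.

The zones are disjoint, so different moves contribute different new elements to the sets $L_{t_R}(x)$. If none of the $R$ moves ends the round, it follows that
$$\varphi_{t_R}(T)\ge\varphi_t(T)+\frac{R}{8R^2}\ge v+\eta-\frac1Q+\frac1{8R}\ge v+\eta .$$
But then $T$ qualifies at move $R$, a contradiction.

Completing all $13Q$ rounds would produce a potential of at least $13/8$, contrary to (A.5). Hence, for all $b$ and $R$, some wait never terminates.

*Offered numbers are admissible.* For fixed $b$, different values of $R$ give different powers of two $N$, and hence disjoint intervals $[N,2N)$. So each number $z$ is used at most once by all the procedures with that $b$.

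Let $w(x|z)$ be the sum of $2^{b-\lambda(b)-l(x)}$ over those $b$ for which some procedure offers $z$ to $x$. This function is lower semicomputable, and $\sum_xw(x|z)\le\sum_b2^{-\lambda(b)}\le1$. Every offer thus satisfies
$$K(x|z)\le l(x)-b+\lambda(b)+O(1),$$
with a constant independent of $b$ and $R$. Fix $b$ so large that this bound is less than $l(x)-c_1$ and that $2^b>c_1$. A whole block separates the zones from $T$, so every offer also has $z<l(x)-c_1$. By Lemma 1(2), a number offered to $x$ is admissible for $x$.

*Conclusion.* For this $b$ and any $R$, consider the wait that never terminates, say in move $i$. It involves finitely many strings, and the sets $L_t(x)$ only grow. So there is one string $x$, of length $n\in[N,2N)$, that was offered a number in $Z_i$ but for which $L_t(x)$ never contains a number $\ge\min Z_i$. This string has a feature, and $H(x)\ge\min Z_i$. It follows that
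$$K(H(x)|x)\ge2\log R .$$
Since $\log N=16Q\log Q$ and $b$ is fixed, $\log R=\log\log n-\log\log\log n+O(1)$.

If the shortest features of $x$ were short, Lemma 2(3) would give $K(H(x)|x)=O(1)$. For large $R$ they are therefore long. The same lemma then gives $H(x)=l(p)+O(1)$ for every compressing pair $(f^*,p)$ with $f^*$ shortest. This proves (5.3).

By Lemma 2(1) and the length bounds, $|K(x)-n|=O(\log n)$. Hence $K(K(x)|x)\le\Lambda(n)+O(1)$. Symmetry of information gives
$$\begin{aligned}l(f^*)+K(p)-K(x)&\ge K(x,p)-K(x)-O(1)\\&\ge K(p|x,K(x))-O(1)\\&\ge K(p|x)-\Lambda(n)-O(1),\end{aligned}$$
and (5.4) follows from (5.3). □

*Proof (Theorem 3).* The loss of a run is the sum of the losses of its steps:
$$\Delta=\sum_{i=1}^k\big(l(f_i^*)+K(p_i)-K(p_{i-1})\big).$$
All the $p_i$ have length at most $n$, so Theorem 1 gives $\Delta\le O(k)+k'\Lambda(n)$. This settles the upper bound when $k'=0$.

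Suppose that $f_{t+1}^*$ is long. The compression conditions and Lemma 2(1) give
$$\sum_{i>t}l(f_i^*)+l(p_k)\le l(p_t)\le K(p_t)+O(1).\tag{A.7}$$
The loss of the run from $p_t$ onwards is therefore
$$\sum_{i>t}l(f_i^*)+K(p_k)-K(p_t)\le K(p_k)-l(p_k)+O(1)\le K(l(p_k))+O(1).\tag{A.8}$$
If $f_{t+1}^*$ is the first long feature, the earlier steps lose $O(t)$ bits. This completes the upper bound.

For the lower bound we need a rational $\theta<1$ such that
$$\sum_{f:\ f(p)\text{ defined}}2^{-l(f)}\le\theta\qquad\text{for all }p.\tag{A.9}$$
This follows from the familiar argument for Chaitin's $\Omega$ (compare [7, Sect. 5.2]). Given $p$ and $b$, enumerate the programs that halt on $p$ until their total weight exceeds $1-2^{-b}$. If this happens, let $z$ be the first string that none of them has printed. Then $K(z|p)\le\lambda(b)+O(1)$, whereas Kraft's inequality forces $K(z|p)>b$. For a large fixed $b$ this is impossible, so $\theta=1-2^{-b}$ works.

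By (A.9) and induction on $k$, for each $p$ the tuples $(f_1,\dots,f_k)$ with $f_1(\cdots f_k(p))$ defined have total weight $\sum2^{-l(f_1)-\dots-l(f_k)}\le\theta^k$. Choose a rational $\gamma>1$ with $\gamma\theta<1$, and put
$$w(x)=\sum_{k\ge0}\gamma^k\sum_p2^{-K(p)}\sum_{f_1(\cdots f_k(p))=x}2^{-l(f_1)-\dots-l(f_k)}.$$
This function is lower semicomputable, and $\sum_xw(x)\le\sum_k(\gamma\theta)^k<\infty$. Applying the coding theorem and keeping one term of $w(x)$ gives
$$K(x)\le K(p_k)+\sum_il(f_i)-k\log\gamma+O(1).$$
Take $\delta=\log\gamma$. □

*Proof (Corollary 1).*

1. For $k\ge1$, either hypothesis gives $K(l(p_k))=O(k)$, and (6.1) applies. For $k=0$ the loss is zero.

2. Apply (5.4) to the first step, and the lower bound of (6.1) to the remaining $k-1$ steps.

3. By [4, Theorem 1], for every $n$ some $x$ of length $n$ satisfies $C(C(x)|x)\ge\log n-O(1)$. In a complete run on $x$, let $t\le k$ be the least index for which $p_t$ has no short feature. The first $t$ features and descriptive maps have bounded length, by Lemma 2(2). So $K(p_t|x)$ and $K(x|p_t)$ are $O(t+1)$. With Lemma 2(1), this gives $C(x)=l(p_t)+O(t+1)$, and hence $C(C(x)|x)=O(t+1)$. Thus $k=\Omega(\log n)$, and (6.1) gives $\Delta=\Theta(k)$. □

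*Proof (Corollary 2).* The lower bound of (6.1) bounds $k$ in terms of $c$. Applied to the run from $p_i$ onwards, it also gives
$$K(p_i)\le\sum_{j>i}l(f_j^*)+O(1)\le l(p_i)+O(1).$$
If $f_{i+1}^*$ is long and $l(p_i)$ is large, the number $d$ in the proof of Theorem 1 is therefore bounded. By (A.2)–(A.4), $l(f_{i+1}^*)\le|F_d|+c_1=O(1)$. In the other cases $l(f_{i+1}^*)=O(1)$ is immediate. So $x$ is obtained from $\epsilon$ by boundedly many programs of bounded length. □

*Proof (Theorem 4).* If $f_i^*$ or $f_j^*$ is short, then $K(f_j^*)\le K(f_j^*|f_i^*)+O(1)$, which is the constant bound.

For (6.2), let $S$ be nonempty and put $t=\min S-1$. By (A.8), the run from $p_t$ onwards has loss $O(\log n)$. The lower bound of (6.1) then gives $k-t=O(\log n)$.

We describe $p_t$ by a shortest program for $(f_i^*)_{i\in S}$, the string $p_k$, and the concatenation of the features $f_i^*$ with $i>t$ and $i\notin S$, in decreasing order of $i$. Another $O(\log n)$ bits specify the lengths of these parts, the number $k-t$, and which of the last $k-t$ steps belong to $S$. The concatenation can be parsed, because once $p_i$ is known, exactly one prefix of the unread part halts on it. Hence
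$$K(p_t)\le K\big((f_i^*)_{i\in S}\big)+\sum_{i>t,\ i\notin S}l(f_i^*)+l(p_k)+O(\log n).$$
Comparison with (A.7) proves (6.2).

Finally, take $S=\{i,j\}$. Since $K(f)\le l(f)+O(\log n)$ for both features,
$$K(f_i^*)+K(f_j^*|f_i^*)\ge K(f_i^*,f_j^*)-O(1)\ge K(f_i^*)+K(f_j^*)-O(\log n).\qquad\square$$

*Proof (Theorem 5).* Short features are covered by Lemma 2(2). Let $f^*$ be long, let $(f^*,p)$ compress $x$, and use the notation $m,\ell,h$ of Lemma 2. The second inequality of (7.1) follows from $\ell<m\le K(x)+O(1)$.

Every program computing $p$ from $x$ is a descriptive map. By Lemma 2(4),
$$l(f'^*)\le K(p|x)\le K(h|x)+O(1).$$
It remains to bound $K(h|x)$. Since $h=m-\ell-O(1)$, we may assume that $\ell$ exceeds any given constant.

Let $\nu_j(y)$ be the number of $z\ge l(y)-2^{j+3}$ that are admissible for $y$. By (4.1), every finite interval $J$ with $|J|\ge2^j$ satisfies
$$\sum_{l(y)\in J}\nu_j(y)\,2^{-l(y)}\le\tfrac12\big(|J|+2^{j+3}\big)\le5|J|.\tag{A.10}$$
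Apply Lemma 3 to
$$Y_{j,a}=\{y:\nu_j(y)\ge2^{\lambda(j)+a}\},\qquad\alpha_{j,a}=2^{-\lambda(j)-\lambda(a)}\qquad(j,a\ge0).$$
Let $b$ be its constant, and fix $a$ with $2^{a-\lambda(a)-b}>5$. Choose $j$ with $2^{j+1}\le\ell<2^{j+2}$. For large $\ell$ we have
$$2^{-m}\le2^{-b}\alpha_{j,a},\qquad\ell-c_1\ge2^j,\qquad h\ge m-2^{j+3}.$$

Suppose that $x\in Y_{j,a}$. Then Lemma 3 provides an interval $J$ with $|J|\ge\ell-c_1\ge2^j$ on which the left side of (A.10) is at least
$$2^{\lambda(j)+a}\,2^{-b}\alpha_{j,a}|J|>5|J|,$$
a contradiction. Hence $\nu_j(x)<2^{\lambda(j)+a}$.

The numbers counted by $\nu_j(x)$ include $h$, and they can be enumerated from $x$ and $j$. Given $x$, we describe $h$ by a self-delimiting code of $j$, followed by its position in this enumeration written with exactly $\lambda(j)+a$ bits. Thus
$$K(h|x)\le2\lambda(j)+O(1)\le2\Lambda(\ell)+O(1).\qquad\square$$
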